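# Under the Randomized Almost-Exponential Time Hypothesis, No Fast Estimate of Normal Scatter Has Dimension-Free Bias over Halfspace Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho and Liu (1988) showed that a minimum distance (MD) functional is robust over the neighborhoods of its own metric. With the halfspace metric and the normal model, this yields a scatter estimate whose relative bias in operator norm is O(ε) in every dimension. They left the question of efficient computation open.

Assume that, for every δ > 0, satisfiability of 3-CNF formulas with m clauses cannot be decided in randomized time exp(m^{1−δ}). We show that then no fast estimate of any kind has this robustness. For every fixed ε > 0, no polynomial-time algorithm recovers the scatter matrix within a factor independent of the dimension from all distributions within halfspace distance ε of the model. This remains true if all projections of any fixed dimension are within variation distance ε of the model.

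The obstruction requires both the weak metric and the unknown scatter. Fast scatter estimates are known for variation neighborhoods. When the scatter is known and ε is small, location can be estimated over halfspace neighborhoods in polynomial time with error O(ε log(1/ε)).

## 1. Introduction

The halfspace metric regards two distributions as close when none of their one-dimensional projections can be told apart by a Kolmogorov distance. Donoho and Liu (1988, Proposition 5.1) bound the bias of the corresponding MD functional of normal location and scatter over halfspace neighborhoods. If the error in a scatter matrix is measured by the largest relative error in the variance of a projection, the bound does not involve the dimension.

Can an estimate with this robustness be computed quickly? It need not be the MD estimate. For variation neighborhoods, Diakonikolas et al. (2019) obtained dimension-free bias in polynomial time by quite different methods, and one might expect a similar substitute here.

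We show, under a hypothesis on the worst-case complexity of satisfiability, that there is none. The conclusion holds however small the fixed radius of the neighborhood, and however large the constant error one is prepared to accept. For small ε, the dimension-free bias available in polynomial time is as follows.

| | Variation neighborhoods | Halfspace neighborhoods |
|---|---|---|
| Location, scatter known | tends to 0 with ε | tends to 0 with ε (Proposition 6.1) |
| Scatter, location known | tends to 0 with ε | **none**, under hypothesis (H) of Section 3 |

The main difficulty is that an estimate promises nothing outside the neighborhood. A satisfiability problem must therefore be hidden in a distribution that is nearly normal in *every* direction, whether or not the formula is satisfiable. Moreover, the variances of the approximating normal laws must fit together into a single quadratic form.

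*Contents of this paper.* Sections 2 and 3 review the statistical and computational notions used. Section 4 states the lower bound and describes the construction. Section 5 extends it to explicitly listed data and to t models. Section 6 treats location. Section 7 discusses the results and earlier work, and Section 8 contains the proofs.

## 2. Background on projection metrics

For probabilities P and Q on $\mathbf R^d$, the *halfspace* distance is the supremum of $|P(A)-Q(A)|$ over halfspaces A. The *strip* distance is the supremum over sets $\{x: s<u^Tx\le t\}$. We also use

$$\mu_r(P,Q)=\sup_\pi\ \text{variation}(\pi P,\pi Q),$$

where π ranges over orthogonal projections of rank r. Then

$$\text{halfspace}\le\text{strip}\le\mu_1\le\mu_r,\qquad \text{strip}\le 2\,\text{halfspace}.\tag{2.1}$$

A lower bound over $\mu_r$-neighborhoods thus applies to both of the weak multivariate metrics of Donoho and Liu.

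We compare positive definite matrices by the affine-invariant discrepancy

$$D(\Sigma_0,\Sigma_1)=\max_{u\ne0}\left|\log\frac{u^T\Sigma_1u}{u^T\Sigma_0u}\right|.$$

Unlike the determinant ratio used by Donoho and Liu, D controls each direction separately.

Suppose that P is within halfspace or strip distance ε ≤ 1/20 of $N(0,\Sigma)$. Any normal law at least as close to P, and in particular any MD fit, has a scatter matrix $\hat\Sigma$ with

$$D(\hat\Sigma,\Sigma)\le 25\varepsilon.\tag{2.2}$$

To see this, note that the two normal laws are within strip distance 4ε. Project them on a line and standardize the narrower one, so that the other has standard deviation s ≥ 1. The interval [−1, 1] gives $2\phi(1)(1-1/s)\le4\varepsilon$, where φ is the standard normal density. Hence $2\log s\le25\varepsilon$.

By the Vapnik–Chervonenkis inequality, the empirical measure of $Cd/\varepsilon^2$ observations is within halfspace distance ε of P with probability 0.99. So error O(ε) requires only a sample of size linear in d. Throughout, C denotes an absolute constant whose value may change.

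## 3. Background on computation

An *estimate* is a randomized algorithm that is given d, draws independent observations from P, reads as many of their binary digits as it wishes, and returns a rational matrix. Drawing and reading count toward its running time. No equivariance is required.

Our assumption is the following.

**(H)** *There is no δ > 0 for which a bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with m clauses in time $O(\exp(m^{1-\delta}))$.*

This is the randomized form of the Almost-Exponential Time Hypothesis of Manurangsi (2026, Hypothesis 3 and Lemma 4). As explained there, the recent refutation of the original Exponential Time Hypothesis leaves this weaker hypothesis standing.

We use the nearly linear PCP theorem of Dinur (2007); see also Manurangsi (2026, Theorem 6). After padding, it reads as follows.

**PCP theorem.** *There is a constant $\alpha_0>0$ and a polynomial-time map from 3-CNF formulas with m clauses to 3-CNF formulas with n variables and at most n clauses, where $m\le n\le m(\log m)^{O(1)}$. Each variable of the new formula occurs in at most C clauses. If the original formula is satisfiable, so is the new one. Otherwise every assignment violates at least $\alpha_0n$ of the new clauses.*

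## 4. The lower bound

### 4.1. Statement

**PROPOSITION 4.1.** *Assume* (H). *Fix ε > 0, an integer r ≥ 1 and a rational σ ∈ (0, 1/2). There is a c > 0 such that no randomized algorithm, drawing observations from P and running in time $O(\exp\{(\log d)^{1+c}\})$, distinguishes the following cases with success probability at least 0.6 for all large d and all such P:*

(I) $\mu_r(P,N(0,I))\le\varepsilon$.

(II) $\mu_r(P,N(0,\Sigma))\le\varepsilon$ *for some Σ with $\sigma^2I\preceq\Sigma\preceq I$ and $\lambda_{\min}(\Sigma)\le2\sigma^2$.*

*This holds even if P is known to be symmetric about 0, to have a smooth density and to have covariance exactly I.*

**COROLLARY 1.** *Assume* (H). *Let μ be the halfspace metric, the strip metric or $\mu_r$, and fix ε > 0 and 0 < B < ∞. No polynomial-time estimate satisfies*

$$\Pr\{D(\hat\Sigma,\Sigma)\le B\}\ge2/3$$

*for all d, Σ and P with $\mu(P,N(0,\Sigma))\le\varepsilon$. This is so even if Σ is restricted to $(e^{-2B}/16)I\preceq\Sigma\preceq I$.*

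Indeed, take σ between $e^{-B}/4$ and $e^{-B}/3$. A successful estimate has least eigenvalue at least $e^{-B}$ in case (I), and at most $(2/9)e^{-B}$ in case (II).

The construction has three steps. It uses an integer S ≥ 1, to be chosen in terms of ε, r and σ, and the constants

$$\theta=5^{-S}/40,\qquad a=\theta/12.$$

### 4.2. A subspace that isolates a sign vector

Put $\gamma=N^{-\theta}$. Say that a subspace $L\subset\mathbf R^N$ has *type I* if

$$\operatorname{dist}(y,L)^2\ge\gamma N\quad\text{for all }y\in\{\pm1\}^N.$$

Say that it has *type II* if it contains a vector $y^*\in\{\pm1\}^N$ such that

$$\operatorname{dist}(y,L)^2\ge\gamma\min_\pm|y\pm y^*|^2\quad\text{for all }y\in\{\pm1\}^N.$$

In type II we write $v=y^*/\sqrt N$.

**PROPOSITION 4.2.** *There is a randomized polynomial-time procedure which, given a 3-CNF formula with m clauses, either gives up or returns a rational subspace $L\subset\mathbf R^N$. Here N is of order $n^{1+3a}$, with n as in the PCP theorem. For large m:*

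1. *If the formula is unsatisfiable, every subspace returned has type I.*
2. *If it is satisfiable, a subspace of type II is returned with probability at least $\exp(-Cn^{1-a}\log n)$.*

### 4.3. Heavy tails from tensors

Let $k=\lceil N^{1-\theta}\rceil$. If u is a symmetric tensor of order j over $\mathbf R^N$ and $f\in\mathbf R^N$, let $u[f]$ be the tensor of order j − 1 obtained by contracting one index with f. Let $W_j$ be the linear space of symmetric tensors of order j such that

$$u[f]=0\ \text{ for } f\perp L,\qquad u[e_1][e_1]=\cdots=u[e_N][e_N].$$

For j ≥ 3, contraction with any vector maps $W_j$ into $W_{j-1}$. In type II, $W_j$ contains $v^{\otimes j}$.

A unit tensor u determines a positive semidefinite matrix ρ(u) of trace 1 through $f^T\rho(u)f=|u[f]|^2$. Put

$$\beta(u)=1-\lambda_{\max}(\rho(u)),\qquad
\alpha(u)=\begin{cases}1&\text{in type I},\\ 1-|u[v]|^2&\text{in type II}.\end{cases}$$

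The next result says that ρ(u) can be nearly of rank one only by being near $vv^T$.

**PROPOSITION 4.3.** *If L has type I or II, k < j ≤ 2k, and $u\in W_j$ is a unit tensor, then*

$$N^{-3\theta}\alpha(u)^2/49^2\le\beta(u)\le\alpha(u).$$

Now set $d=N^{2k}$ and $W=W_{2k}\subset\mathbf R^d$. Consider the random tensor

$$T=g_1\otimes\cdots\otimes g_k\otimes G,$$

where the $g_t\in\mathbf R^N$ and $G\in(\mathbf R^N)^{\otimes k}$ are independent standard normal vectors. The law of T is symmetric and has covariance I.

For a unit vector u ∈ W, put $\xi=\langle T,u\rangle$. Let $Q_u$ be the probability with density $\xi^2$ relative to the law of $(g_1,\dots,g_k,G)$. It describes which outcomes supply the variance of ξ. With Z standard normal, define

$$h=EZ^2\log Z^2=0.729\ldots,\qquad \Lambda=h-k^{-1}\log\xi^2.$$

Small values of Λ correspond to very large values of |ξ|. Finally, put U = 1 in type I, and in type II put

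$$U=\tfrac12\Big(3-k^{-1}\sum_{t=1}^k(g_t^Tv)^2\Big).$$

The statistic U is used only in the analysis. Its essential feature is that it does not depend on u.

Define the levels

$$\delta_s=N^{-4\theta\cdot5^s}\quad(0\le s\le S),\qquad \eta_s=\delta_{s-1}^4\quad(1\le s\le S).$$

**PROPOSITION 4.4.** *Let N be large, let L have type I or II, and let u ∈ W be a unit vector. Outside an event of $Q_u$-probability at most $Ck^{-1/2}$, the following hold for all 1 ≤ s ≤ S:*

$$U>\delta_{s-1}\ \Rightarrow\ \Lambda\ge2\eta_s,\qquad\quad U\le\delta_s\ \Rightarrow\ \Lambda\le\eta_s/2.\tag{4.1}$$

*In type II, with $u=v^{\otimes2k}$, we also have $U\le\delta_S$ outside this event.*

### 4.4. Sums of many lengths

A normalized sum of M copies of ξ turns values much smaller than $\sqrt M$ into normal variation. It rarely encounters values much larger than $\sqrt M$. Its apparent variance is therefore a truncated second moment, which need not be a quadratic form in u.

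We repair this by combining S very different values of M. By (4.1), at all but one of these scales, truncating according to |ξ| is the same as truncating according to U. The latter operation does give a quadratic form.

Let $M_s$ be an integer within a factor 2 of $\exp\{k(h-\eta_s)\}$, and let Π be the orthogonal projection onto W. Take independent copies $T_{s,i}$ of T and independent standard normal vectors $Z',Z''\in\mathbf R^d$. Set

$$X=\sum_{s=1}^S\frac1{\sqrt{SM_s}}\sum_{i=1}^{M_s}T_{s,i},\qquad
Y=\sqrt{1-\sigma^2}\,\{\Pi X+(I-\Pi)Z'\}+\sigma Z''.\tag{4.2}$$

The law $P_L$ of Y is symmetric, has a smooth density and has covariance I.

**PROPOSITION 4.5.** *Given ε, r and σ, one can choose S so that the following holds for all large N. If L has type I, then $P_L$ satisfies* (I). *If L has type II, then $P_L$ satisfies* (II).

Propositions 4.2–4.5 do not use (H).

## 5. Generalizations

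### 5.1. Explicitly listed data

The lower bound persists when the distribution is handed to the algorithm in full, so it cannot be attributed to sampling error.

**COROLLARY 2.** *Assume* (H), *and fix ε > 0 and 0 < B < ∞. No randomized polynomial-time algorithm has the following property in all dimensions: given rational data whose empirical measure is within strip distance ε of some $N(0,\Sigma)$, it returns $\hat\Sigma$ with $D(\hat\Sigma,\Sigma)\le B$ with probability at least 2/3. The same holds for the halfspace distance. Datasets of $\lceil Cd/\varepsilon^2\rceil$ points already suffice for this conclusion.*

### 5.2. Other elliptical models

Multiply Y by an independent scalar $(\nu/\chi^2_\nu)^{1/2}$, where ν is a fixed positive integer. This turns $N(0,\Sigma)$ into the multivariate t law with scatter Σ, and it cannot increase $\mu_r$. Under (H), Proposition 4.1 (apart from its last sentence) and Corollary 1 therefore hold for these models too, including the Cauchy model.

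## 6. Location with known scatter

Halfspace neighborhoods cause no comparable difficulty for location.

**PROPOSITION 6.1.** *There is an absolute constant $\varepsilon_0>0$ and a polynomial-time algorithm with the following property. Given $\varepsilon\le\varepsilon_0$ and data whose empirical measure is within halfspace distance ε of some $N(t,I)$, it returns $\hat t$ with $|\hat t-t|\le C\varepsilon\log(1/\varepsilon)$.*

This is an application of known methods, included for comparison. The algorithm is that of Diakonikolas, Kane and Pensia (2020, Theorem 1.3). We verify its hypothesis by Gaussian rounding and minimax duality, in the manner of that paper, Depersin and Lecué (2022), and Hopkins, Li and Zhang (2020).

## 7. Discussion

### 7.1. Implications

A common way to prove an estimate robust is to bound its error by the halfspace or strip distance from the data to the model. Such a bound holds for the MD estimates of Donoho and Liu and for the matrix depth estimate of Chen, Gao and Ren (2018). Zhu, Jiao and Steinhardt (2022) develop the approach much further. Under (H), Corollary 2 says that a dimension-free bound of this kind for normal scatter rules out polynomial-time computation of the estimate, even within a constant factor.

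The result has limits. It is conditional on (H). It shows that the error is unbounded as d grows, but gives no rate and does not assert breakdown in any fixed dimension. It does not apply to gross-error neighborhoods of the normal law.

### 7.2. Innovations

Two devices may be useful elsewhere. Proposition 4.4 produces one statistic that locates the tails of all projections at once, although only up to a power. The sum (4.2) converts this rough information into a normal approximation with error of order 1/S, uniformly over directions.

### 7.3. Relation to earlier work

The closest evidence for Corollary 1 comes from lower bounds for robust covariance estimation in operator norm with substantially fewer than $d^2$ observations. These concern statistical query algorithms (Diakonikolas, Kane and Stewart, 2017), sum-of-squares relaxations (Diakonikolas, Karmalkar, Pang and Potechin, 2024) and low-degree tests (Diakonikolas, Hopkins, Pensia and Tiegel, 2025). A sample of linear size is itself a small halfspace perturbation, so those results suggest ours. They treat restricted classes of algorithms on random instances. Proposition 4.1 treats all algorithms under a worst-case hypothesis, and permits any polynomial sample size.

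Among worst-case results, Hardt and Moitra (2013) derive hardness of robust subspace recovery from the small-set expansion hypothesis, without a near-normality condition. Hopkins and Li (2019) use that hypothesis for certifying moments and resilience, and a strengthened form with a uniqueness assumption for mean estimation. They also use averaging to make distributions better behaved. They note that the known reductions from satisfiability do not readily give the tail control that robust estimation requires. Here uniqueness is supplied by Proposition 4.2 and tail control by Proposition 4.4. We know of no implication between their hypotheses and (H). Bhattiprolu (2026) proves strong inapproximability of the $\ell_2/\ell_1$ distortion of a subspace under a weaker assumption than (H). That problem carries no promise that the projections be nearly normal.

Several ingredients are borrowed. Encoding a satisfying assignment as a high tensor power goes back to Aaronson et al. (2009) and Harrow and Montanaro (2013). Barak et al. (2012) connect that encoding with moments of linear forms. Isolation by random parity checks is due to Valiant and Vazirani (1986), and Applebaum (2017) uses sparse hashing in subexponential gap reductions. The commutator estimate (8.3) is of a kind familiar in the theory of Bose gases.

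## 8. Proofs of results

**PROOF OF PROPOSITION 4.2.** Apply the PCP theorem, and put

$$\Delta=\lceil n^{1-2a}\rceil,\qquad J=\lfloor n^a\rfloor,\qquad w=\lceil n^{3a}\rceil.$$

Write $|\cdot|_0$ for Hamming weight.

*Step 1: random constraints.* Choose ℓ uniformly from {1, …, 2n}. Let p be a power of 1/2 between $(\log n)/\Delta$ and $2(\log n)/\Delta$. Choose an ℓ × n matrix H over $\mathbf F_2$ with independent Bernoulli(p) entries, and a uniform $b\in\mathbf F_2^\ell$. Give up if a row or column of H contains more than w ones.

Next make JΔ independent uniform draws from the list of clauses together with one blank, and delete the clauses drawn. The *constraints* are the remaining clauses and the parity equations Hz = b. Let V(z) be the number of constraints violated by $z\in\{0,1\}^n$. In the unsatisfiable case,

$$V(z)\ge\alpha_0n-J\Delta\ge\Delta\quad\text{for all }z.\tag{8.1}$$

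We claim that in the satisfiable case, with the probability stated in the proposition, there is a $z^*$ such that

$$V(z^*)=0,\qquad V(z)\ge\min(|z-z^*|_0,\Delta)\quad\text{for all }z.\tag{8.2}$$

Let $\mathcal A_i$ be the set of assignments violating at most iΔ clauses before the deletion. Since $1\le|\mathcal A_0|\le|\mathcal A_J|\le2^n$, some i < J satisfies $|\mathcal A_{i+1}|\le2^{n/J}|\mathcal A_i|$. With probability 1/(2n), we have chosen

$$\ell=\lceil\log_2|\mathcal A_{i+1}|+100\Delta\log n\rceil.$$

Condition on this choice. Call H *good for* $z^*\in\mathcal A_i$ if it meets the row and column bounds and

$$|H(z-z^*)|_0\ge\min(|z-z^*|_0,\Delta)\quad\text{for all }z\in\mathcal A_{i+1}.$$

For each $z^*$, this has probability at least 1/2 when n is large. The row and column bounds fail with probability o(1) by Chernoff's inequality. For the other condition, let $q=|z-z^*|_0$. The entries of $H(z-z^*)$ are independent, and each equals 1 with probability $\{1-(1-2p)^q\}/2$.

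- If 1 ≤ q < Δ, this probability is at least 0.4q/Δ. The expected weight is then at least 40q log n, so the weight is below q with probability at most $n^{-5q}$. There are at most $n^q$ such z, and the sum over q is o(1).
- If q ≥ Δ, each value of $H(z-z^*)$ has probability at most $2^{-\ell}(1+n^{-2})^{2n}\le2^{1-\ell}$. The total probability of a weight below Δ is at most $|\mathcal A_{i+1}|(2n+1)^\Delta2^{1-\ell}=o(1)$.

The events {H is good for $z^*$ and $b=Hz^*$}, for $z^*\in\mathcal A_i$, are disjoint. Their union has probability at least

$$|\mathcal A_i|2^{-\ell-1}\ge2^{-n/J-100\Delta\log n-2}.$$

Given one of these events, the deleted clauses are exactly those violated by $z^*$ with probability at least $(n+1)^{-J\Delta}$. Then (8.2) holds on $\mathcal A_{i+1}$ because H is good. It holds off $\mathcal A_{i+1}$ because at most iΔ clauses were deleted. Multiplying the probabilities proves the claim.

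*Step 2: real linear equations.* For bits x and x′, the real equation $x+x'=s+2c$ has exactly one solution in bits: s is their parity and c is their product. Thus a parity constraint on q variables can be evaluated by a chain of q such equations, starting from the constant 0 and using 2q new bits. One more equation prescribes the output. A clause is treated likewise: start from 1, multiply the negated literals, and prescribe the output 0.

There are at most 3n constraints, each involving at most w variables. Add dummy bits, each with an equation setting it to 0, until there are exactly $n'=7wn$ bits.

Recode the bits as signs. We obtain a system $Ay=b'$ with at most 2n′ equations and bounded integer coefficients. Each equation involves at most four variables, and each variable occurs in at most 2w equations. Hence $\|A\|^2\le Cw$ and $|b'|^2\le Cn'$.

Let $\mathcal E(y)$ be the number of equations violated by $y\in\{\pm1\}^{n'}$, and let z be the assignment contained in y. Then

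$$V(z)\le\mathcal E(y)\le|Ay-b'|^2.$$

Under (8.2), let $y^0$ be the exact solution extending $z^*$. The new bits of a chain agree in y and $y^0$ unless the chain contains a violated equation or a variable on which z and $z^*$ differ. Also, (8.2) gives $|z-z^*|_0\le(n/\Delta)V(z)$. Therefore

$$|y-y^0|^2\le Cw^2|z-z^*|_0+Cw\,\mathcal E(y)\le Cn^{8a}\mathcal E(y).$$

*Step 3: the subspace.* Let N = 2n′, let **1** be the vector of n′ ones, and put

$$L=\{(x,t\mathbf 1):x\in\mathbf R^{n'},\ t\in\mathbf R,\ Ax=tb'\}.$$

Take a sign vector (y, y′). Let $(x,t\mathbf1)$ be the nearest point of L, at distance ϱ. After a change of overall sign, we may assume t ≥ 0. Then y′ has at most $\varrho^2$ negative entries, and $n'(1-t)^2\le\varrho^2$. Since $Ay-b'=A(y-x)+(t-1)b'$, we get

$$\mathcal E(y)\le Cw\varrho^2.$$

Under (8.1), this gives $\varrho^2\ge\Delta/(Cw)\ge N^{1-12a}$ for large n, so L has type I. Under (8.2), put $y^*=(y^0,\mathbf1)\in L$. Then

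$$|(y,y')-y^*|^2\le Cn^{11a}\varrho^2\le N^{12a}\varrho^2,$$

so L has type II. □

**PROOF OF PROPOSITION 4.3.** The inequality β ≤ α is immediate. For the other one, let x be a leading unit eigenvector of ρ = ρ(u). It lies in L, because ρ vanishes on $L^\perp$.

We first show that for |f| ≤ 1,

$$|\langle u[f][f],u[x][x]\rangle|\le|u[f]|\,\big(|u[f]|+k^{-1/2}\big).\tag{8.3}$$

Let $K_i$ be the matrix $xf^T$ acting on the ith index, and put $\bar K=(j-1)^{-1}\sum_{i=2}^jK_i$. By the symmetry of u, the inner product in (8.3) equals

$$\langle u,K_2K_1u\rangle=\langle\bar K^Tu,K_1u\rangle.$$

We have $|K_iu|=|u[f]|$, and so $|\bar Ku|\le|u[f]|$. Operators on different indices commute, which gives

$$\bar K\bar K^T-\bar K^T\bar K=(j-1)^{-2}\sum_{i=2}^j(K_iK_i^T-K_i^TK_i)\preceq k^{-1}I.$$

Thus $|\bar K^Tu|^2\le|u[f]|^2+k^{-1}$, and (8.3) follows.

Write $e_i=x_ix+f_i$ with $f_i\perp x$. Since $\sum_if_if_i^T=I-xx^T$, we have $\sum_i|u[f_i]|^2=\beta$. By the definition of $W_j$, the number $\lambda=\langle u[e_i][e_i],u[x][x]\rangle$ does not depend on i. Expanding it gives

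$$\lambda=x_i^2|u[x][x]|^2+2x_i\langle u[x][f_i],u[x][x]\rangle+\langle u[f_i][f_i],u[x][x]\rangle.$$

Projecting either of two indices on x removes squared norm β, so $1-2\beta\le|u[x][x]|^2\le1$. Put $\omega=(\beta N/k)^{1/2}$, and note that $\omega\ge\sqrt\beta\ge\beta$. By (8.3) and the Cauchy–Schwarz inequality,

$$\sum_i|\lambda-x_i^2|\le2\beta+2\sqrt\beta+\beta+\omega\le6\omega.$$

It follows that $|N\lambda-1|\le6\omega$. If y is the vector of signs of x, with zeros given either sign, then

$$|x-y/\sqrt N|^2\le\sum_i|x_i^2-1/N|\le12\omega.$$

In particular, $\operatorname{dist}(y,L)^2\le12\omega N$.

In type I, this gives α = 1 ≤ 12ω/γ. In type II, $y/\sqrt N$ is within squared distance 12ω/γ of one of ±v. Hence x is within squared distance 48ω/γ of the same vector, and

$$\alpha\le1-(1-\beta)(x^Tv)^2\le\beta+\min_\pm|x\pm v|^2\le49\omega/\gamma.$$

In both cases, $\beta=\omega^2k/N\ge(\gamma\alpha/49)^2N^{-\theta}$. □

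For Proposition 4.4 we need an elementary entropy estimate.

**LEMMA 8.1.** *Let ρ be positive semidefinite with trace 1 and largest eigenvalue 1 − β. If g is standard normal and $R=g^T\rho g$, then*

$$0.3\beta\le h-ER\log R\le4\beta.$$

**PROOF.** Write $R=\sum_i\lambda_iZ_i^2$ with $\lambda_1=1-\beta$. The quantity $ER\log R$ is a convex symmetric function of the vector λ. Gamma integrals show that it equals h at $\lambda=e_1$ and $h-(1-\log2)$ at $\lambda=(e_1+e_2)/2$. They also give $E\log Z^2=h-2$.

If β ≤ 1/2, then

$$\lambda=(1-2\beta)e_1+\sum_{i\ge2}2\lambda_i\,\frac{e_1+e_i}2.$$

If β ≥ 1/2, every $\lambda_i$ is at most 1/2, so λ is a convex combination of the vectors $(e_i+e_l)/2$ with i ≠ l. In either case, convexity gives

$$h-ER\log R\ge(1-\log2)\min(2\beta,1)\ge0.3\beta.$$

For the upper bound with β ≤ 1/2, use $R\ge(1-\beta)Z_1^2$ to obtain

$$ER\log R\ge\log(1-\beta)+(1-\beta)h+\beta(h-2)\ge h-4\beta.$$

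For β > 1/2, use $ER\log R\ge0$ and h < 1. □

**PROOF OF PROPOSITION 4.4.** Put $u^0=u$, and for 1 ≤ t ≤ k define

$$R_t=|u^{t-1}[g_t]|^2=g_t^T\rho(u^{t-1})g_t,\qquad u^t=u^{t-1}[g_t]/\sqrt{R_t}.$$

Almost surely $R_t>0$. Each $u^{t-1}$ is a unit tensor in $W_{2k-t+1}$, so Proposition 4.3 applies to it. Write $\alpha_t=\alpha(u^{t-1})$ and $\bar\alpha=k^{-1}\sum_t\alpha_t$. We have

$$\xi^2=R_1\cdots R_k\,\langle u^k,G\rangle^2.$$

Under the original law, each factor has conditional mean 1 given the preceding variables. Under $Q_u$, therefore, the conditional law of $g_t$ given $g_1,\dots,g_{t-1}$ has density $R_t$ relative to the standard normal law. Likewise $\langle u^k,G\rangle$ has density $z^2\phi(z)$.

Let $E_t$ denote conditional expectation under $Q_u$ given $g_1,\dots,g_{t-1}$. For large N, Lemma 8.1 and Proposition 4.3 give

$$\delta_0\alpha_t^2\le h-E_t\log R_t\le4\alpha_t.$$

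Since $x\log^2x\le1+x^2$ and $E(g^T\rho g)^2\le3$, we also have $E_t\log^2R_t\le4$. In type II, the normal moment formulas give

$$E_t(g_t^Tv)^2=1+2v^T\rho(u^{t-1})v=3-2\alpha_t,\qquad E_t(g_t^Tv)^4\le15.$$

Apply Chebyshev's inequality to the two sums of martingale differences, and to $\log\langle u^k,G\rangle^2$, which has a fixed finite second moment. Outside an event of $Q_u$-probability $Ck^{-1/2}$, we obtain

$$\delta_0\bar\alpha^2-k^{-1/4}\le\Lambda\le4\bar\alpha+k^{-1/4},\qquad|U-\bar\alpha|\le k^{-1/4}.\tag{8.4}$$

The first inequality uses $k^{-1}\sum_t\alpha_t^2\ge\bar\alpha^2$. In type I the last one is trivial.

Our choice of θ gives $\delta_S=N^{-1/10}$ and $k^{-1/4}\le N^{-1/5}$. Also $\delta_s=\delta_{s-1}^5$, and $\delta_{s-1}\le\delta_0\to0$.

If $U>\delta_{s-1}$, then $\bar\alpha\ge\delta_{s-1}/2$, and so

$$\Lambda\ge\delta_{s-1}^3/4-k^{-1/4}\ge2\eta_s.$$

If $U\le\delta_s$, then $\bar\alpha\le2\delta_s$, and so $\Lambda\le9\delta_s\le\eta_s/2$.

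Finally, if $u=v^{\otimes2k}$, every $\alpha_t$ is 0. Then (8.4) gives $U\le k^{-1/4}\le\delta_S$. □

**PROOF OF PROPOSITION 4.5.** Define

$$F(x)=S^{-1}\#\{1\le s\le S:x>\delta_s\},\qquad\Gamma=E\{F(U)TT^T\},$$

$$\Sigma=(1-\sigma^2)(\Pi\Gamma\Pi+I-\Pi)+\sigma^2I.$$

Since $0\preceq\Gamma\preceq I$, we have $\sigma^2I\preceq\Sigma\preceq I$. For a unit vector u ∈ W,

$$u^T\Gamma u=E_{Q_u}F(U).$$

In type I, F(U) = 1, and so Σ = I. In type II, Proposition 4.4 with $u=v^{\otimes2k}$ gives $\lambda_{\min}(\Sigma)\le\sigma^2+Ck^{-1/2}\le2\sigma^2$.

It remains to bound $\mu_r(P_L,N(0,\Sigma))$. Below, o(1) refers to N → ∞ with S fixed. It is uniform in L, in unit vectors u ∈ W, and in τ over bounded sets.

Put $z_s=\xi/\sqrt{SM_s}$ and $p_s=E(1-\cos\tau z_s)$. Then $0\le p_s\le\tau^2/(2SM_s)$, and $M_s\to\infty$. Since ξ is symmetric,

$$Ee^{i\tau\langle X,u\rangle}=\prod_s(1-p_s)^{M_s}=\exp\Big(-\sum_sM_sp_s\Big)+o(1).$$

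Let $\psi(z)=(1-\cos\tau z)/z^2$. By the definition of $Q_u$,

$$\sum_sM_sp_s=E_{Q_u}\Big\{S^{-1}\sum_s\psi(z_s)\Big\}.$$

The function ψ satisfies

$$0\le\psi(z)\le\tau^2/2,\qquad|\psi(z)-\tau^2/2|\le\tau^4z^2/24,\qquad\psi(z)\le2/z^2.$$

Now $Sz_s^2$ is within a factor 2 of $\exp\{k(\eta_s-\Lambda)\}$, and $k\eta_s\to\infty$. On the event where (4.1) holds, it follows that

- $\psi(z_s)=\tau^2/2+o(1)$ if $U>\delta_{s-1}$;
- $\psi(z_s)=o(1)$ if $U\le\delta_s$.

At most one index s satisfies $\delta_s<U\le\delta_{s-1}$. On this event, therefore,

$$\Big|S^{-1}\sum_s\psi(z_s)-\tfrac12\tau^2F(U)\Big|\le\frac{\tau^2}{2S}+o(1).$$

The complementary event has $Q_u$-probability o(1). Taking expectations, we conclude that

$$\big|Ee^{i\tau\langle X,u\rangle}-\exp(-\tfrac12\tau^2u^T\Gamma u)\big|\le\frac{\tau^2}{2S}+o(1).\tag{8.5}$$

For $t\in\mathbf R^d$, apply (8.5) with $\tau u=\sqrt{1-\sigma^2}\,\Pi t$. There is no error if Πt = 0. By (4.2),

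$$\big|Ee^{it^TY}-e^{-t^T\Sigma t/2}\big|\le e^{-\sigma^2|t|^2/2}\min\Big\{2,\ \frac{|t|^2}{2S}+o(1)\Big\},$$

where o(1) is uniform for bounded |t|.

Restrict t to any r-dimensional subspace and use Fourier inversion. The projected densities of $P_L$ and $N(0,\Sigma)$ differ everywhere by at most $C_{r,\sigma}/S+o(1)$, uniformly in the subspace. Here $C_{r,\sigma}$ depends only on r and σ. Both projected laws have mean squared norm at most r. Splitting at the ball $B_R\subset\mathbf R^r$ of radius R gives

$$\mu_r(P_L,N(0,\Sigma))\le\operatorname{vol}(B_R)\{C_{r,\sigma}/S+o(1)\}+r/R^2.$$

Choose R, then S, then N large enough to make this at most ε. □

**PROOF OF PROPOSITION 4.1.** Take S from Proposition 4.5 and put c = a. Suppose that a distinguishing algorithm exists. We stop it at its time bound on every input.

Let L be a subspace returned by Proposition 4.2. Since $k=O(n^{1-9a})$, for large n we have

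$$\log d=2k\log N\le n^{1-8a},\qquad(\log d)^{1+c}\le n^{1-7a}.$$

The space W is defined by rational linear equations, so Π can be computed in time polynomial in d. Also $M_s\le2e^k\le d$. Hence (4.2) can be sampled to any precision in time polynomial in d and the number of digits, apart from an event of negligible probability.

Given X and Z′, each coordinate of Y is normal with standard deviation σ. Computing j extra binary places therefore determines the places requested, except with probability $O(2^{-j}/\sigma)$. A full run of the algorithm on $P_L$ can thus be simulated, within variation distance 0.01, in time $\exp\{O(n^{1-7a})\}$. If L has type I or II, the majority of n runs identifies its type except with probability $e^{-n/C}$.

Given a formula, run the procedure of Proposition 4.2 independently $\lceil\exp(n^{1-a/2})\rceil$ times, and test each subspace returned. Declare the formula satisfiable if any test reports type II.

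If the formula is unsatisfiable, every subspace has type I, and the probability of any wrong report tends to 0. If it is satisfiable, then with probability tending to 1 some subspace has type II and is reported as such.

The total time is $\exp\{O(n^{1-a/2})\}$, which is at most $\exp(m^{1-a/3})$ for large m. This contradicts (H). □

**PROOF OF COROLLARY 2.** Choose σ as for Corollary 1. Let P satisfy (I) or (II) with r = 1 and radius ε/8. With probability 0.99, the empirical measure of $\lceil Cd/\varepsilon^2\rceil$ observations is within halfspace distance ε/8 of P.

Round each observation to a rational point within Euclidean distance εσ/8. Every unit projection of $N(0,\Sigma)$ has density at most 1/σ. The rounded data are therefore within halfspace distance 3ε/8, and strip distance 3ε/4, of $N(0,\Sigma)$.

The supposed algorithm, followed by a test of the least eigenvalue, would distinguish (I) from (II) in polynomial time with probability above 0.6. This contradicts Proposition 4.1. □

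**PROOF OF PROPOSITION 6.1.** Call a finite multiset *(η, δ)-stable*, where δ ≥ η, if every part containing at least a fraction 1 − η of it has

- mean within δ of t, and
- second-moment matrix about t within $\delta^2/\eta$ of I in operator norm.

Theorem 1.3 of Diakonikolas, Kane and Pensia (2020) provides a constant $C_0$ and a polynomial-time algorithm with the following guarantee. Given η and a dataset with a $(C_0\eta,\delta)$-stable part of relative size at least 1 − η, it estimates t with error O(δ).

Take t = 0 and put λ = log(1/ε). Write $\hat P$ and $\hat E$ for empirical probability and expectation. Integrating tail probabilities gives, for every vector g and every τ > 0,

$$\big|\hat E\min\{(g^Tx)^2,\tau\}-E\min\{|g|^2Z^2,\tau\}\big|\le2\varepsilon\tau.\tag{8.6}$$

Fix a positive semidefinite M of trace 1. Let $R^2=x^TMx$ and $g\sim N(0,M)$. For fixed x, the variable $g^Tx$ is $N(0,R^2)$. The event $\{|g|\le4,\ |g^Tx|\ge R/2\}$ thus has probability at least 1/2. With $R_0^2=128\lambda$, it follows that

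$$\hat P(R>R_0)\le2\sup_{|g|\le4}\hat P(|g^Tx|>R_0/2)\le8\varepsilon.$$

Also, $E\min(Z^2,4\lambda)\ge1-\varepsilon$. Averaging (8.6) over g, with $\tau=4\lambda R_0^2$, therefore gives

$$(1-\varepsilon)\,\hat E\,R^21_{\{R\le R_0\}}\le1+8\varepsilon\lambda R_0^2.$$

This holds for every M. By the minimax theorem, there are weights ω ∈ [0, 1] on the observations such that

$$\hat E\omega\ge1-8\varepsilon,\qquad\hat E\,\omega xx^T\preceq(1+C\varepsilon\lambda^2)I.$$

The algorithm first repeats each observation ⌈1/ε⌉ times. This takes polynomial time, because the hypothesis forces at least 1/(2ε) observations. Rounding the weights down then gives a part $\mathcal S$ of relative size at least 1 − 9ε whose indicator satisfies the same matrix bound.

Let $\mathcal S'$ contain at least a fraction $1-9C_0\varepsilon$ of $\mathcal S$, and let u be a unit vector. By (8.6),

$$\hat E\,1_{\mathcal S'}\min\{(u^Tx)^2,4\lambda\}\ge1-C\varepsilon\lambda.$$

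Together with the matrix bound, this puts the second-moment matrix of $\mathcal S'$ within $C\varepsilon\lambda^2$ of I. It also gives

$$\hat E\,1_{\mathcal S'}\{(u^Tx)^2-4\lambda\}_+\le C\varepsilon\lambda^2.$$

Split $u^Tx$ into its value clipped at $\pm2\sqrt\lambda$ and a remainder. The halfspace condition bounds the mean of the clipped value over $\mathcal S'$ by $C\varepsilon\sqrt\lambda$ in absolute value. The remainder is nonzero on a fraction at most Cε, and its mean square over $\mathcal S'$ is at most $C\varepsilon\lambda^2$. By the Cauchy–Schwarz inequality, its mean is at most Cελ in absolute value.

Hence $\mathcal S$ is $(9C_0\varepsilon,C\varepsilon\lambda)$-stable, and the cited theorem applies with η = 9ε. □

## References

Aaronson, S., Beigi, S., Drucker, A., Fefferman, B. and Shor, P. (2009). The power of unentanglement. *Theory Comput.* **5** 1–42.

Applebaum, B. (2017). Exponentially-hard gap-CSP and local PRG via local hardcore functions. *Proc. FOCS.*

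Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D. and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. *Proc. STOC.*

Bhattiprolu, V. (2026). Inapproximability of ℓ₁ → ℓ₂ subspace distortion. arXiv:2611.22531.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

Depersin, J. and Lecué, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.* **50** 511–536.

Diakonikolas, I., Hopkins, S. B., Pensia, A. and Tiegel, S. (2025). SoS certificates for sparse singular values and their applications: Robust statistics, subspace distortion, and more. arXiv:2412.21203.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.* **48** 742–864.

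Diakonikolas, I., Kane, D. M. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. arXiv:2007.15618.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS.*

Diakonikolas, I., Karmalkar, S., Pang, S. and Potechin, A. (2024). Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.

Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM* **54**, Article 12.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *Proc. COLT.*

Harrow, A. W. and Montanaro, A. (2013). Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* **60**, Article 3.

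Hopkins, S. B. and Li, J. (2019). How hard is robust mean estimation? *Proc. COLT.* arXiv:1903.07870.

Hopkins, S. B., Li, J. and Zhang, F. (2020). Robust and heavy-tailed mean estimation made simple, via regret minimization. *Proc. NeurIPS.*

Manurangsi, P. (2026). Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph. arXiv:1611.05991, version of October 2026.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* **47** 85–93.

Zhu, B., Jiao, J. and Steinhardt, J. (2022). Generalized resilience and robust statistics. *Ann. Statist.* **50** 2256–2283.
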